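# Sparse Matrix Multiplication at the Input/Output Cost of Fast Dense Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the I/O cost of multiplying sparse matrices over a field when the positions of the nonzero entries are known in advance. For $N$ inputs, $Z$ outputs, memory size $M$ and block size $B$, with $M\le Z\le N^2/M$, Pagh and Stöckel showed that the worst-case cost with semiring operations is $\tilde\Theta(N\sqrt Z/(B\sqrt M))$. Fast matrix multiplication beats this on dense matrices, but it works by adding submatrices, which destroys sparsity.

We show that sparse matrices nevertheless admit the full saving. If $N=Z\le M^2$ and each row and column fits in memory, then $\tilde O\big(\frac MB(N/M)^{\omega/2+\varepsilon}\big)$ I/Os suffice for every pattern, where $\omega$ is the matrix multiplication exponent. This is the cost of fast multiplication of *dense* matrices with $N$ entries. Without these three conditions we still obtain a polynomial saving. In the supported low-bandwidth model of distributed computing, with $d=n^\alpha$ entries per row and column, we improve the best known round complexity for all $8/21<\alpha<1$ in characteristic zero.

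The proof uses the Ruzsa–Szemerédi construction to rewrite an arbitrary sparse product, with almost no increase in size, as a dense matrix product whose entries are vectors.

## 1 Introduction

For dense matrices, the I/O cost of multiplication depends on whether one may subtract. Square matrices with $N$ entries require $\Theta(\frac MB(N/M)^{3/2})$ I/Os with semiring operations [20]. A fast algorithm with exponent $\tau<3$ uses only $O(\frac MB(N/M)^{\tau/2})$. Pagh and Stöckel [25] carried the first bound over to sparse matrices, with $N$ counting nonzero entries. This paper carries over the second.

The difficulty is that a fast algorithm multiplies sums of submatrices, and a sum of $t$ sparse submatrices typically has $t$ times as many nonzeros as one of them. We avoid this fill-in by packing each submatrix into a short vector before anything is added. The packed submatrices come from unrelated patterns, so each pair seems to need its own multiplication rule. Our main observation is that a suitable packing makes *one* bilinear rule correct for all pairs. Any fast algorithm can then be applied as a black box.

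### 1.1 Preliminaries

Let $F$ be a field and $\omega$ its matrix multiplication exponent. We have $\omega\le\log_2 7$ over every field [27] and $\omega\le 9/4$ in characteristic zero ([22]; the exponent depends only on the characteristic [11]). Throughout, fix a constant $\tau$ with $\omega<\tau<3$, and put $\kappa=3-\tau$. The matrices $A$ and $C$ are $U\times U$, with entries $[A]_{ik}$ and $[C]_{kj}$. Logarithms are base 2, and $\tilde O$ hides factors polylogarithmic in $U$.

**External memory model.** Internal memory holds $M$ field elements, and one I/O moves $B$ consecutive elements between memory and disk [2]. We assume that $M/B$ is at least a sufficiently large constant. Computation in memory is free. A *program* is a fixed sequence of I/Os, copies, additions, subtractions and multiplications, and it may use constants from $F$. A *semiring program* uses only I/Os, copies, additions and multiplications, and must be correct over every semiring.

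**The problem.** An instance consists of three *patterns*: the positions where $A$ may be nonzero, those where $C$ may be nonzero, and the requested positions of $AC$. The first two have $N$ positions in total and the third has $Z$. For an ordinary sparse product, one requests every position that receives an elementary product $[A]_{ik}[C]_{kj}$. The program may depend on the patterns. It finds the $N$ input values on disk and must write the $Z$ requested values to disk.

We assume $M\le Z\le N^2/M$. Outside this range the algorithms of [25] already compute a product with $Z$ nonzeros in $\tilde O((N+Z)/B)$ I/Os.

### 1.2 Related work

Hong and Kung [20] determined the semiring I/O complexity of dense products, and Ballard et al. [7] that of Strassen-like algorithms. Pagh and Stöckel [25] gave an algorithm for sparse products using $\tilde O(W)$ I/Os, where
$$W=\frac{N\sqrt Z}{B\sqrt M}.$$
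They also showed that $\Omega(W)$ I/Os are necessary in the worst case, even for semiring programs tailored to the patterns. Such programs are the usual setting for communication lower bounds on sparse products [8, 10, 16, 17]. These works all exclude Strassen-like methods. Dinh et al. [16] give fill-in as a reason why such methods are unsuited to sparse inputs.

Fast multiplication has been applied to sparse matrices by extracting a sufficiently dense subproblem, or creating one by hashing [1, 6, 21, 28]. Alman and Vassilevska Williams [4] recently found a direct algebraic saving for selected entries of thin products. Building on this, Alman, Nogler and Vassilevska Williams [3] obtain time slightly below $N^{4/3}$ for Boolean products with $N=Z$. For $M\ge\sqrt N$, this number of operations exceeds the $\tilde O(N\sqrt{N/M})$ words moved by [25]. In that range we know of no earlier polynomial improvement on $W$ for general sparse patterns, even when they are known.

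In distributed computing, the setting with known patterns is called *supported*. In the low-bandwidth model of Gupta et al. [18], $n$ machines multiply $n\times n$ matrices, and all three patterns have at most $d$ positions per row and column. The best known number of rounds is
$$O\big(\min\{d^{3/2},\ dn^{1/3},\ n^{2-2/\tau}\}\big),$$
by [19], [12] and [13], respectively. Gupta, Suomela and Vahidi [19] ask whether the exponent $3/2$ can be reduced, particularly for $d<n^{2/3}$.

Our packing uses the triple system of Ruzsa and Szemerédi [26], which is built from Behrend's sets [9]. Progression-free sets have been used to remove unwanted terms from matrix multiplication identities since Coppersmith and Winograd [15]. The closest idea we know is due to Cohn and Umans [14], who use triangle-free sets to obtain ordinary matrix products from a weighted one. We go in the opposite direction, and obtain arbitrary weights, including zeros, from an ordinary product. We also borrow random coloring from [24], the separation of high and low degrees from [5], and the compression of a sparse output from [23, 25].

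### 1.3 New results

Our main result is an upper bound in the model of the Pagh–Stöckel lower bound, extended with field arithmetic.

**Theorem 1.** *Let $q=\big\lfloor\min\{\sqrt{Z/M},\ N/\sqrt{ZM},\ \sqrt M\}\big\rfloor$.*

*(a) If every row and column of the three patterns has at most $M$ positions, there is a program using $\tilde O(W/q^{\kappa})$ I/Os. The same holds for the weighted product $\sum_k w_{ikj}[A]_{ik}[C]_{kj}$, for any fixed weights $w_{ikj}\in F$.*

*(b) For arbitrary patterns there is a program using $\tilde O\big(W/q^{\kappa^2/(1+3\kappa)}\big)$ I/Os.*

For $N=Z$, the bound in (a) is
$$\tilde O\left(\frac MB\Big(\frac NM\Big)^{\tau/2}\right)\ \text{ if } N\le M^2,\qquad \tilde O\left(\frac{N^{3/2}}{B\,M^{2-\tau/2}}\right)\ \text{ if } N\ge M^2 .$$
In the first case, and in characteristic zero, the cost drops from $(N/M)^{1/2}$ scans of the input to $(N/M)^{1/8+\varepsilon}$ scans. This case includes dense square matrices. Hence an exponent below $\omega/2$ in the first bound would also beat blocked fast multiplication of dense matrices.

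As in [25], equality tests let us take advantage of cancellation.

**Corollary 2.** *Suppose that only the two input patterns and a bound $Z$ on the number of nonzeros of $AC$ are known. Suppose also that each row and column of these patterns, and of $AC$, has at most $M$ nonzeros. Then a randomized program with equality tests emits the nonzero entries of $AC$, with probability at least $1-1/U$, using $\tilde O(W/q^\kappa)$ I/Os.*

The packing also applies to distributed multiplication.

**Theorem 3.** *In the supported low-bandwidth model over $F$, a product whose three patterns have at most $d$ positions per row and column can be computed deterministically in*
$$O\big(d\,n^{1-2/\tau}+(nd^3)^{1/(6-\tau)}\big)$$
*rounds.*

In characteristic zero this is $O\big(n^\varepsilon(dn^{1/9}+d^{4/5}n^{4/15})\big)$. It improves polynomially on all three earlier bounds when $d=n^\alpha$ and $8/21<\alpha<1$, and so answers the question of [19] in that range. For $d=n^{2/3}$, for example, the cost falls from $d^{3/2}$ to $d^{6/5+\varepsilon}$.

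The hard instance in [25] is dense. Our last theorem shows that subtraction is needed for our saving on very sparse patterns too. It also shows that, for weighted products, the saving must be limited by a power of $M$.

**Theorem 4.** *(a) Let $N$ be sufficiently large and $(\log N)/\sqrt M\le\rho\le1$. There are patterns with at most $N$ inputs and $Z$ outputs on which semiring programs need $\Omega(W)$ I/Os, although every $a\times b$ submatrix of either input has only $O(\rho ab+(a+b)\log N)$ positions. If $N=Z\le M^2$, these patterns satisfy the hypothesis of Theorem 1(a).*

*(b) Over $\mathbb C$ there are weights for which every program computing the dense weighted $U\times U$ product needs $\Omega(U^3/(M^2B))$ I/Os.*

Our upper bounds have two limitations. They save communication by doing more arithmetic, so they do not improve running times. They also need the input patterns in advance, which the algorithm of [25] does not. We do not know whether the same bounds hold when the patterns must be read from disk.

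**Paper structure.** Section 2 proves the packing lemma. Section 3 combines it with fast multiplication and a balanced coloring to prove Theorem 1 and Corollary 2. Sections 4 and 5 prove Theorems 3 and 4.

## 2 Packing a sparse product into a dense one

We treat inputs and outputs symmetrically. View the patterns as a tripartite graph. Side 1 consists of the row indices $i$, side 2 of the middle indices $k$, and side 3 of the column indices $j$. Introduce a formal variable $[D]_{ji}$ for each requested position $(i,j)$. The outputs are the coefficients of these variables in
$$\sum_{\text{triangles }(i,k,j)}w_{ikj}\,[A]_{ik}[C]_{kj}[D]_{ji}, \tag{1}$$
where $w_{ikj}=1$ for the ordinary product.

Partition each side into *classes*. Collect the variables between two classes into a vector, called a *cell*, and pad so that cells of the same matrix have equal length. Then (1) becomes a *cell form*
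$$T=\sum_{x\in X_1}\sum_{y\in X_2}\sum_{z\in X_3}f_{xyz}(\mathbf A_{xy},\mathbf C_{yz},\mathbf D_{zx}).$$
Here $X_a$ is the set of classes on side $a$, and each $f_{xyz}$ is a trilinear form. In what follows the forms $f_{xyz}$ are arbitrary. To *evaluate* $T$ means to compute the coefficients of all $\mathbf D$-variables from the values of the $\mathbf A$- and $\mathbf C$-cells.

We may designate at most one side as *plain*, provided that $f_{xyz}$ does not depend on the index from that side. This option is used only for Theorem 1(b).

**Lemma 5 (Packing).** *For each integer $\ell\ge1$ there is an integer $Q$, with $\ell\le Q\le\ell\cdot2^{O(\sqrt{\log 2\ell})}$, for which the following holds. Let $T$ be a cell form with at most $\ell^2$ classes per side, and at most $\ell$ on a plain side. Then there is a single trilinear form $\hat f$ such that*
$$T=\sum_{I,K,J\in[Q]}\hat f(\hat A_{IK},\hat C_{KJ},\hat D_{JI}). \tag{2}$$
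*Each vector $\hat A_{IK}$, $\hat C_{KJ}$, $\hat D_{JI}$ consists of $Q^2$ slots, or $Q$ slots if it involves a plain side. Every cell occupies exactly one slot, and the remaining slots are zero.*

We use the following classical result.

**Fact 6** (Behrend [9]). *For every $\ell\ge1$ there are $R\le\ell\cdot2^{O(\sqrt{\log2\ell})}$ and a set $\Gamma\subseteq[R]$ of size $\ell$ in which $\gamma'+\gamma''=2\gamma$ implies $\gamma=\gamma'=\gamma''$.*

*Proof (Lemma 5).* Put $Q=3R$ and $X=[\ell]\times\Gamma$. Give each $x=(u,\gamma)\in X$ three labels in $[Q]$:
$$\lambda(x)=u,\qquad\sigma(x)=u+\gamma,\qquad\mu(x)=u+2\gamma .$$
These labels have the Ruzsa–Szemerédi property:
$$\lambda(x')=\lambda(x),\quad\mu(x'')=\mu(x),\quad\sigma(x')=\sigma(x'')\quad\Longrightarrow\quad x=x'=x''. \tag{3}$$
Indeed, write $x'=(u,\gamma')$ and $x''=(u'',\gamma'')$. The hypotheses give $u''+2\gamma''=u+2\gamma$ and $u''+\gamma''=u+\gamma'$. Subtracting yields $\gamma'+\gamma''=2\gamma$. Hence $\gamma=\gamma'=\gamma''$, and then $u''=u$. Taking $x''=x$ or $x'=x$ in (3) shows that $(\sigma,\lambda)$ and $(\sigma,\mu)$ are both injective.

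Suppose first that no side is plain. Identify each of $X_1,X_2,X_3$ with a subset of $X$, index the slots by $[Q]^2$, and place the cells as follows.

| Cell | Vector | Slot |
|---|---|---|
| $\mathbf A_{xy}$ | $\hat A_{\sigma(x)\sigma(y)}$ | $(\lambda(x),\mu(y))$ |
| $\mathbf C_{yz}$ | $\hat C_{\sigma(y)\sigma(z)}$ | $(\lambda(y),\mu(z))$ |
| $\mathbf D_{zx}$ | $\hat D_{\sigma(z)\sigma(x)}$ | $(\lambda(z),\mu(x))$ |

By injectivity, no two cells collide. Define
$$\hat f(\mathbf a,\mathbf c,\mathbf d)=\sum_{x,y,z}f_{xyz}\big(\mathbf a[\lambda(x),\mu(y)],\ \mathbf c[\lambda(y),\mu(z)],\ \mathbf d[\lambda(z),\mu(x)]\big).$$
The right-hand side of (2) expands into one term for each tuple $(I,K,J,x,y,z)$. The term vanishes unless all three of its slots are occupied, say by $\mathbf A_{x'y''}$, $\mathbf C_{y'z''}$ and $\mathbf D_{z'x''}$. In that case the table gives
$$\lambda(x')=\lambda(x),\qquad\mu(x'')=\mu(x),\qquad\sigma(x')=I=\sigma(x'').$$
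By (3), $x'=x''=x$ and $I=\sigma(x)$. In the same way, $y'=y''=y$, $K=\sigma(y)$, $z'=z''=z$ and $J=\sigma(z)$. So for each $(x,y,z)$ exactly one choice of $(I,K,J)$ contributes, and it contributes $f_{xyz}(\mathbf A_{xy},\mathbf C_{yz},\mathbf D_{zx})$. This proves (2).

Now suppose that a side is plain. By cyclic symmetry let it be side 1, and write $f_{xyz}=f_{yz}$. Identify $X_1$ with a subset of $[\ell]$, and on this side use $\sigma(x)=x$ and $\lambda(x)=\mu(x)=1$. Place the cells by the same table, so that $\hat A_{IK}$ and $\hat D_{JI}$ need only $Q$ slots. Omit the sum over $x$ from the definition of $\hat f$. The argument for $y$ and $z$ is unchanged. It leaves exactly the terms $f_{yz}(\mathbf A_{Iy},\mathbf C_{yz},\mathbf D_{zI})$ with $I\in X_1$, and these sum to $T$. ∎

Let $\beta$ be the bilinear map defined by $\langle\beta(\mathbf a,\mathbf c),\mathbf d\rangle=\hat f(\mathbf a,\mathbf c,\mathbf d)$. Comparing coefficients in (2) shows that $T$ is evaluated by computing the *packed product*
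$$\sum_{K\in[Q]}\beta(\hat A_{IK},\hat C_{KJ})\qquad\text{for all }I,J\in[Q], \tag{4}$$
and reading off the slots assigned to the $\mathbf D$-cells. This is a dense $Q\times Q$ matrix product in which entries are multiplied by $\beta$.

## 3 Upper bound in external memory

The program colors the three sides so that each cell has length about $M/q^2$. It then splits the classes into groups of $q^2$ and packs each triple of groups. The packed vectors have length about $M$, so each triple is handled in about $q^\tau$ memory loads instead of $q^3$.

We will use *routing* for any fixed rearrangement in which values are copied, permuted, padded with zeros, discarded, or summed in disjoint groups. Routing a total of $n\ge B$ values, counting copies and padding, takes $\tilde O(n/B)$ I/Os by sorting and scanning [2].

### 3.1 Fast multiplication of packed matrices

**Fact 7** (see [11, 27]). *For every $\tau'>\omega$ there is a constant $n_0\ge 2$ and a bilinear algorithm that multiplies $n_0\times n_0$ matrices with at most $n_0^{\tau'}$ multiplications. Applied recursively, it multiplies $Q\times Q$ matrices with $O(Q^{\tau'})$ operations.*

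Each multiplication in this algorithm has a linear combination of entries of the first matrix on its left, and one of entries of the second matrix on its right. The outputs are linear combinations of these products. Correctness therefore depends only on bilinearity, and the algorithm computes (4) when multiplication is replaced by $\beta$. Fix $\tau'\in(\omega,\tau)$.

**Lemma 8.** *Let $\ell\ge1$ be an integer, and let $T$ be a cell form with $n_a$ classes on side $a$. Suppose that cells have length $\tilde O(M/\ell^2)$, except that those involving a plain side may have length $\tilde O(M/\ell)$. Put $g_a=\lceil n_a/\ell^2\rceil$, or $g_a=\lceil n_a/\ell\rceil$ if side $a$ is plain. Then $T$ can be evaluated using $\tilde O(g_1g_2g_3\,\ell^\tau M/B)$ I/Os.*

*Proof.* Split the classes on side $a$ into $g_a$ groups of the size allowed by Lemma 5. Then $T$ is a sum of $g_1g_2g_3$ cell forms, and we pack each of them. After padding, all packed vectors have a common length $m\ge M$ with $m=\tilde O((Q/\ell)^2M)$. Building the vectors, and later extracting and summing the results, is routing of $O(g_1g_2g_3Q^2m)$ values.

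Compute each packed product by Fact 7. A linear operation on vectors is a scan and costs $O(m/B)$ I/Os. To apply $\beta$, cut its two arguments and its result into pieces of length $\lfloor M/4\rfloor$. For each triple of pieces, load them, add the corresponding terms to the result piece, and write that piece back. This costs $O((m/M)^3M/B)$ I/Os. Including routing, each packed product therefore costs
$$\tilde O\big(Q^{\tau'}(Q/\ell)^6M/B\big)=\tilde O(\ell^\tau M/B),$$
since $Q/\ell$ is subpolynomial in $\ell$. ∎

### 3.2 A balanced coloring

We use the Chernoff bound in the following form. If $Y$ is a sum of independent variables in $[0,1]$, then
$$\Pr[Y\ge h]\le2^{-h}\qquad\text{for all }h\ge6\,\mathbb E Y. \tag{5}$$
In particular, suppose that the terms lie in $[0,b]$ and the mean is at most $b$. Then for $L\ge6$, the sum exceeds $Lb$ with probability at most $2^{-L}$.

**Lemma 9.** *Let $E\subseteq V\times V'$, $s\ge1$ and $L\ge6$. Suppose that $|E|\le snn'$, that degrees in $V$ are at most $sn'$, and that degrees in $V'$ are at most $sn$. Color $V$ with $n$ colors and $V'$ with $n'$ colors, independently and uniformly. Except with probability $n(1+|V'|+n')2^{-L}$, every pair of colors spans at most $L^2s$ edges.*

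*Proof.* Color $V$ first. The total degree of a color class is a sum whose terms and mean are at most $sn'$. The number of neighbors that a fixed vertex of $V'$ has in the class is a sum whose terms and mean are at most $s$. Except with probability $n(1+|V'|)2^{-L}$, all these sums are at most $Lsn'$ and $Ls$, respectively.

Condition on this and color $V'$. The number of edges spanned by a fixed pair of colors is now a sum whose terms and mean are at most $Ls$. A union bound over the $nn'$ pairs completes the proof. ∎

In our applications all parameters are polynomial in $U$. We take $L=O(\log U)$ large enough that all the required events hold together with probability at least $1-1/U$. In particular a good coloring exists, and it can be built into the program.

### 3.3 I/O complexity analysis

Let $E_{ab}$ be the set of edges between sides $a$ and $b$. Put
$$p_1=p_3=\sqrt{Z/M},\qquad p_2=N/\sqrt{ZM}.$$
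We use only the following relations, which are symmetric in the three sides:
$$|E_{ab}|\le p_ap_bM,\qquad W=p_1p_2p_3M/B,\qquad 1\le q\le\min\{p_1,p_2,p_3,\sqrt M\}.$$
They imply that routing all inputs and outputs costs $\tilde O(W/q)$, which is within every bound below.

For an integer $1\le r\le q$, call a vertex *$r$-light* if it has at most $p_bM/r$ neighbors on side $b$, for each of the two other sides $b$.

**Lemma 10.** *If all vertices are $r$-light, then (1) can be evaluated using $\tilde O(W/r^\kappa)$ I/Os.*

*Proof.* Use $n_a=\lceil p_ar\rceil$ colors on side $a$, and put $s=M/r^2\ge1$. Then $|E_{ab}|\le sn_an_b$, and every vertex has at most $sn_b$ neighbors on side $b$. Apply Lemma 9 to all three edge sets. The color classes give a cell form with cells of length $\tilde O(M/r^2)$. Lemma 8, with $\ell=r$ and $g_a=O(p_a/r)$, gives the cost $\tilde O(p_1p_2p_3\,r^{\tau-3}M/B)$. ∎

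*Proof (Theorem 1(a)).* Since $M\le p_bM/q$, every vertex is $q$-light. Apply Lemma 10 with $r=q$. ∎

*Proof (Theorem 1(b)).* Put $r=\lfloor q^{\kappa/(1+3\kappa)}\rfloor$ and $t=r^\kappa$. We show that $\tilde O(W/t)$ I/Os suffice.

Call a vertex *heavy* if it is not $r$-light. Counting edges shows that side $a$ has at most $2p_ar$ heavy vertices. Classify each triangle by the first side on which it has a heavy vertex, if there is one. This splits (1) into four sums, each over the triangles of an induced subgraph. Lemma 10 evaluates the sum without heavy vertices in $\tilde O(W/t)$ I/Os. In each of the other three subgraphs, some side $a$ has at most $2p_ar$ vertices. We treat $a=1$. The argument does not depend on which edge set holds the outputs, so it covers the other two cases as well.

*Thin vertices.* Call a vertex on side 2 or 3 *thin* if it has at most $p_1/t$ neighbors on side 1 of the subgraph. An edge of $E_{23}$ with a thin endpoint lies in at most $p_1/t$ triangles. So at most $p_1p_2p_3M/t$ triangles contain a thin vertex. We route the two inputs of each such triangle together, multiply them, and route the products to their outputs. This costs $\tilde O(W/t)$ I/Os. After deleting the thin vertices, side $b\in\{2,3\}$ has at most $|E_{1b}|/(p_1/t)\le p_bMt$ vertices.

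*Making side 1 plain.* Split each vertex on side 2 into as few copies as possible, each with at most $p_3Mt/q$ edges of $E_{23}$. Each such edge goes to one copy, and edges to side 1 are duplicated for all copies. This adds at most $2|E_{23}|/(p_3Mt/q)\le2p_2Mt$ vertices. Do the same on side 3, with threshold $p_2Mt/q$. The triangles before and after splitting correspond one to one, and side $b\in\{2,3\}$ now has at most $3p_bMt$ vertices.

Next add all missing edges incident to side 1. The resulting form is
$$\sum_{i}\ \sum_{(k,j)\in E_{23}}[A]_{ik}[C]_{kj}[D]_{ji}.$$
The form we need is obtained from it by identifying duplicated variables and setting added variables to zero. On inputs this means copying and padding, and on outputs it means summing and discarding. Both are routing. The inner sum is the same trilinear form for every $i$. Hence side 1 is plain if each of its vertices is its own class.

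*Cost.* Color side $b\in\{2,3\}$ with $n_b=\lceil p_btq\rceil$ colors. Lemma 9 applies to $E_{23}$ with $s=M/q^2$, so the cells between these sides have length $\tilde O(M/q^2)$. A color class has expected size at most $3M/q$. By (5) we may also require all these classes to have size $\tilde O(M/q)$, which bounds the length of the cells involving side 1.

Apply Lemma 8 with $\ell=q$. Here $g_1=O(p_1r/q)$, and $g_b=O(p_bt/q)$ for $b=2,3$. The cost is $\tilde O(Wrt^2/q^\kappa)$. This is $\tilde O(W/t)$ because $rt^3=r^{1+3\kappa}\le q^\kappa$. ∎

### 3.4 Cancellation

*Proof (Corollary 2).* Draw a random coloring as in Lemma 10, with $r=q$. Apply Lemma 9 to the two input patterns and to the unknown set of nonzero positions of $AC$. With probability at least $1-1/U$, every pair of colors spans at most $s'=\lceil L^2M/q^2\rceil$ positions in each of them. If an input cell is too large, the program gives up.

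For some $h=O(s'\log U)$ there are vectors $H_{ij}\in\{0,1\}^h$, one for each $i,j\in[U]$, such that any $2s'$ of them are linearly independent over $F$. To see this, choose them one at a time. Each must avoid at most $U^{4s'}$ subspaces of dimension less than $2s'$, and each such subspace contains fewer than $2^{2s'}$ zero-one vectors.

Give the $\mathbf D$-cells length $h$. In the sum over all elementary products, replace $[D]_{ji}$ by $\langle H_{ij},\mathbf D_{zx}\rangle$, where $x$ and $z$ are the colors of $i$ and $j$. The result is a cell form with cells of length $\tilde O(M/q^2)$. Lemma 8 evaluates it in $\tilde O(W/q^\kappa)$ I/Os. For every pair of colors $x,z$ we obtain the sketch
$$\sum_{i\text{ of color }x}\ \sum_{j\text{ of color }z}[AC]_{ij}H_{ij}.$$

If $h\le M/2$, load each sketch in turn. Try all sets of at most $s'$ positions, and test whether the sketch lies in the span of their vectors. Each test evaluates fixed linear forms, one at a time, and compares them with zero. By independence, the sketch has exactly one representation with at most $s'$ nonzero coefficients. We compute and emit these coefficients with no further I/O.

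If $h>M/2$, then $q$ is polylogarithmic in $U$, and the claimed bound is the $\tilde O(W)$ of [25, Theorem 1]. ∎

## 4 Upper bound in the low-bandwidth model

In this model each of $n$ machines holds $O(d)$ inputs and must learn $O(d)$ outputs. The patterns and these assignments are known to all machines. In one round a machine sends at most one field element and receives at most one. Local computation is free.

Consider a fixed set of messages in which every machine sends and receives at most $h$. It can be delivered in $h$ rounds, by edge coloring the bipartite multigraph of senders and receivers.

*Proof (Theorem 3).* Choose real parameters $g_0,\ell_0\ge1$ as follows:
$$(g_0,\ell_0^2)=\begin{cases}\big(1,\ n^{2/\tau}\big)&\text{if }d\ge n^{4/\tau-1},\\[2pt] \big(\sqrt{nd}\,(nd^3)^{-1/(6-\tau)},\ (nd^3)^{1/(6-\tau)}\big)&\text{otherwise.}\end{cases}$$
In both cases $g_0^3\ell_0^\tau=n$ and $g_0\ell_0^2\le\sqrt{nd}\le n$. Put $s=nd/(g_0\ell_0^2)^2\ge1$ and $m_0=\ell_0^2s$. Then $m_0=dn^{1-2/\tau}$ in the first case, and $m_0=(nd^3)^{1/(6-\tau)}$ in the second.

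Let $g=\lceil g_0\rceil$ and $\ell=\lceil\ell_0\rceil$, and use $g\ell^2$ colors on each side. Lemma 9 applies because $nd\le s(g\ell^2)^2$ and $d\le sg\ell^2$. All machines take the lexicographically first good coloring. Splitting the colors into groups of $\ell^2$ and applying Lemma 5 gives $g^3$ packed products. Their vectors have length $m$ with $m_0\le m\le m_0n^{o(1)}$.

Run the recursion of Fact 7 on all packed products simultaneously, level by level. In total it applies $\beta$ only $O(g^3Q^{\tau'})=O(n)$ times. There are $O(\log n)$ levels of linear operations before and after these applications, and each level has $O(nm)$ scalar values. Every value is a linear combination of $O(1)$ values on the preceding level and is used $O(1)$ times on the next. If each level is spread evenly over the machines, it takes $O(m)$ rounds.

Assign $O(1)$ applications of $\beta$ to each machine. Gathering their arguments and distributing their results takes $O(m)$ rounds.

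Each input occurs in $g$ packed products, and each output is a sum of $g$ results. The initial and final routing therefore takes $O(dg+m)$ rounds. This is $O(m)$, since $g_0^3\ell_0^2\le n$ implies $dg_0\le m_0$.

The total is $m_0n^{o(1)}$ rounds. Running the construction with an exponent strictly between $\omega$ and $\tau$ absorbs the factor $n^{o(1)}$. ∎

## 5 Lower bounds

Following [20], cut a program into *phases* of $\lfloor M/B\rfloor$ I/Os. A phase has access to at most $2M$ values: those initially in memory and those it reads. It passes on at most $2M$ values: those finally in memory and those it writes.

For semiring programs we use the standard normal form [17, 25]. Every elementary product is computed, and every useful stored value is an input or a partial sum of a single output. Since outputs are written to disk, the useful products of one phase involve at most $2M$ positions from each of the three patterns.

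*Proof (Theorem 4(a)).* Put $u=\lfloor\sqrt Z\rfloor$ and $v=\lfloor N/(4\rho u)\rfloor$. Let $A$ be $u\times v$ and $C$ be $v\times u$. Include each input position independently with probability $\rho$, and request all $u^2$ outputs.

By Markov's inequality there are at most $N$ inputs with probability at least $1/2$. The following statements each hold with probability $1-o(1)$.

1. At least half of the middle indices have at least $\rho u/2$ positions in each input. This holds because $\rho u=\Omega(\log N)$. It implies that there are $\Omega(\rho N\sqrt Z)$ elementary products, involving $\Omega(N)$ inputs.
2. Every $a\times b$ submatrix of either input has at most $6\rho ab+2(a+b)\log N$ positions. This follows from (5) and a union bound, since each input has at most $N^{a+b}$ such submatrices.
3. If $N=Z\le M^2$, every row and column has at most $M$ positions. Indeed $u\le\sqrt N\le M$, and a row of $A$ or column of $C$ has expected size at most $(1+o(1))\sqrt N/4$.

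Fix patterns with all these properties, and consider one phase. For a row $i$, let $K_i$ be the set of its positions of $A$ used in the phase, and let $J_i$ be the set of its output positions used in the phase. Both $\sum_i|K_i|$ and $\sum_i|J_i|$ are at most $2M$. The products computed for row $i$ correspond to distinct positions of $C$ in $K_i\times J_i$. By property 2, the rows with $|J_i|\le\sqrt M$ together account for
$$O(\rho M^{3/2}+M\log N)=O(\rho M^{3/2})$$
products.

At most $2\sqrt M$ rows remain. Within these rows, each output column has at most $2\sqrt M$ positions. Counting by columns, and applying property 2 to $A$, again gives $O(\rho M^{3/2})$ products.

Hence there are $\Omega(N\sqrt Z/M^{3/2})$ phases. If there are at least two, this gives $\Omega(W)$ I/Os. Otherwise $W=O(M/B)=O(N/B)$, and the bound follows from the cost of reading the input. ∎

*Proof (Theorem 4(b)).* Choose the $U^3$ weights algebraically independent over $\mathbb Q$, and consider a program with $P$ phases. Each phase is a polynomial map from at most $2M$ values to at most $2M$ values. Expand it around the arguments it receives when all inputs are zero. Its linear and quadratic parts have $O(M^3)$ coefficients.

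Composing these expansions expresses every quadratic coefficient of the outputs as an integer polynomial in these $O(PM^3)$ numbers. Every weight is such a coefficient, so algebraic independence forces $PM^3=\Omega(U^3)$.

If $P\ge2$, the program uses $\Omega(PM/B)=\Omega(U^3/(M^2B))$ I/Os. If $P=1$, then $U=O(M)$, and the bound follows from the cost of reading the input. ∎
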